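\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Ball}{\mathcal B}
\newcommand{\Class}{\mathcal P}
\newcommand{\Target}{\mathcal T}
\allowdisplaybreaks

\title{\bf Zeroth-Order Convex Optimization with Unknown Smoothness Using the Fewest Unsafe Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex optimization under smooth black-box constraints that can be evaluated only where they hold. Safe methods avoid infeasible samples by relying on a given smoothness constant $M$. When $M$ is not given, it is found by trial and error, and some samples are infeasible. We determine how many are unavoidable. Consider deterministic methods that reach accuracy $\varepsilon$ in dimension $d$ with $M^\alpha\,\mathrm{poly}(d,\log(1/\varepsilon))$ samples. For large $M$ and high accuracy, the optimal number of infeasible samples is $\Theta(d\log M)$ if $0<\alpha<1/2$, $\Theta(\sqrt{d\log M})$ if $\alpha=1/2$, and $\Theta(\log\log M)$ if $\alpha>1/2$. All three rates come from one recursion, which describes the trade-off for every sample budget that grows at least like a power of $M$. We give an algorithm that attains them without knowing $M$, and we prove matching lower bounds. Randomization does not improve the dependence on $M$.
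\end{abstract}

\section{Introduction}
When a controller, a robot or a production process is tuned by experiments, an infeasible choice of parameters may damage the equipment and produce no usable measurement \cite{marco}. Two costs then have to be distinguished. One is the total number of samples. The other is the number of infeasible samples, which we call \emph{violations}.

The classical theory of black-box convex optimization counts only the first cost \cite{ny}. In dimension $d$, about $d^2$ function values or membership queries are sufficient \cite{protasov,lsv} and necessary \cite{kerger,vempala}, up to logarithmic factors. The corresponding algorithms make no attempt to remain inside an unknown feasible set. Asymmetric costs are well understood in one-dimensional search, as in the egg-dropping problem and in posted pricing \cite{kl}. They have also been studied for attacks on classifiers \cite{eggs}. In these problems the feedback is binary and smoothness plays no role.

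Safe methods aim at no violations at all. They are based on Gaussian processes \cite{sui}, log barriers \cite{logbarrier}, primal-dual steps \cite{primaldual} or local inner approximations of the feasible set \cite{guo,guolp}. Each of them needs a valid bound on the regularity of the constraints, and safety can be lost when this bound is chosen heuristically \cite{fiedler}. Our starting point is the method SZO-QQ of Guo, Jiang, Kamgarpour and Ferrari-Trecate \cite{guo}, which builds quadratic upper approximations of the constraints from a smoothness constant $M$. In \cite[Remark 4]{guo}, they observe that a small guess of $M$ can cause violations, while a large guess slows the method down. They suggest enlarging the guess by some factor after each violation. With a fixed factor, this takes on the order of $\log M$ corrections. To our knowledge, it was not known whether so many violations are needed, or how their number depends on the sample budget.

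\textit{Contributions:} We characterize the trade-off between samples and violations in the exact-measurement model of \cite{guo}. Suppose that $B(M)$ samples are allowed on problems with smoothness constant $M$, and that $M$ is unknown. At high accuracy, the optimal number of violations is the number of steps that the recursion
\[
M_{k+1}=2^{\lfloor k/d\rfloor}B(M_k)^2
\]
needs to reach $M$. This holds for deterministic algorithms, up to a constant factor in the violations and a factor $\mathrm{poly}(d,\log(1/\varepsilon))$ in the samples. More precisely, we provide:
\begin{enumerate}
\item an algorithm whose output is correct whether or not its guesses of $M$ are, and whose number of violations is bounded independently of the accuracy;
\item a matching lower bound. For $B(M)$ proportional to $M^\alpha$, it shows that the optimal number of violations falls from $d\log M$ to $\sqrt{d\log M}$ and then to $\log\log M$ as $\alpha$ crosses $1/2$;
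\item the trade-off for known $M$. A budget $N$ well below $\sqrt M$ forces $\Omega(d\log(\sqrt M/N))$ violations, even with randomization and gradient measurements. This is attained whenever $N$ is at least a fixed power of $M$.
\end{enumerate}

\textit{Notations:} Logarithms are to base 2 and $\|\cdot\|$ is the Euclidean norm. The coordinates of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$, and the coordinate vectors are $e_1,\dots,e_d$. The closed ball with center $x$ and radius $t$ is $\Ball_t(x)$. Sums of sets are Minkowski sums, and $\mathbb Z_i^j=\{i,\dots,j\}$.

\section{Problem Formulation}
For $d\ge2$ and a known unit vector $c$, we consider
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}\;c^\top x,\quad
\Omega=\{x\in\mathbb R^d:f_i(x)\le0,\ i\in\mathbb Z_1^m\}.
\end{equation}
As in \cite{guo}, an unknown convex objective can be moved into the constraints. A sample at $x\in\Omega$ returns the exact values $f_1(x),\dots,f_m(x)$. A sample at $x\notin\Omega$ is a violation and reveals only that $x\notin\Omega$.

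\begin{assumption}\label{ass:smooth}
Each $f_i$ is convex and differentiable on $\mathbb R^d$, and $\nabla f_i$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:start}
We have $f_i(0)=-1$ for all $i$, and $\Ball_r(0)\subset\Omega\subset\Ball_1(0)$ for a known $r\in(0,1/4]$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:start} asks for a known safe neighborhood of a strictly feasible point and a known bound on $\Omega$. The rest is a change of units. Thus $M$ is dimensionless: it is curvature times the squared size of $\Omega$, divided by the initial slack. No Lipschitz constant is given. Convexity and $\Ball_r(0)\subset\Omega$ imply $\|\nabla f_i(0)\|\le1/r$, and hence
\begin{equation}\label{eq:lip}
\|\nabla f_i(x)\|\le 1/r+2M\quad\text{for }x\in\Ball_2(0).
\end{equation}
\end{remark}

We fix $d$, $r$ and $\varepsilon\in(0,1]$. For $M\ge2$, let $\Class(M)$ be the class of problems satisfying both assumptions. Let $x^*$ be a minimizer of \eqref{eq:problem}. An \emph{$\varepsilon$-solution} is a point $x\in\Omega$ with $c^\top x\le c^\top x^*+\varepsilon$.

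An algorithm receives $c,d,r,\varepsilon$, takes samples adaptively and outputs a point. It \emph{solves} $\Class(M)$ if it outputs an $\varepsilon$-solution on every problem in this class. For a randomized algorithm we require this with probability at least $2/3$. Bounds on the number of samples must hold in every run. Computation between samples is exact and is not counted. Throughout,
\[
\lambda=\log\frac{16}{r\varepsilon},\qquad Q=50(d\lambda)^3 .
\]
Note that $\lambda\ge6$ and $Q^2\ge10^8d^6$.

\section{The Proposed Zeroth-Order Algorithm}
Our algorithm is a cutting-plane method. It spends violations to locate the boundary of $\Omega$ coarsely at a few places. Near each such place it obtains many cuts through safe steps. Progress is measured with the following classical inequality.

\begin{lemma}[Gr\"unbaum \cite{grunbaum}]\label{lem:grunbaum}
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2^{-1/2}$ of its volume.
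\end{lemma}

\subsection{Certified cut construction}
For $q\in\mathbb R^d$, let $s^*(q)=\max\{s\in[0,1]:sq\in\Omega\}$, which is positive. Convexity and $f_i(0)=-1$ give
\begin{equation}\label{eq:depth}
f_i(sq)\le-(s^*(q)-s)\quad\text{for }0\le s\le s^*(q).
\end{equation}
The gauge $\gamma(q)=\inf\{t>0:q\in t\Omega\}$ is subadditive and at most $\|q\|/r$. Since $s^*=1/\max\{1,\gamma\}$, we have
\begin{equation}\label{eq:radial}
|s^*(q)-s^*(q')|\le\|q-q'\|/r .
\end{equation}

Put $\theta=\varepsilon/4$. Our cuts will protect the ball $\Target=\Ball_{\theta r}((1-2\theta)x^*)$. Each $x\in\Target$ is a convex combination of $x^*$, a point of $\Ball_r(0)$ and $0$, with weights $1-2\theta$, $\theta$ and $\theta$. Therefore
\begin{equation}\label{eq:target}
\max_i f_i(x)\le-\theta,\quad c^\top x\le c^\top x^*+3\theta\quad(x\in\Target).
\end{equation}

Given a guess $\hat M\ge1$, we move along the segment from $0$ to $q$. At the point $sq$ we use $\nu=\min\{r,1/(2\hat M)\}$ and the quadratic approximations
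\begin{equation}\label{eq:model}
\begin{aligned}
U_i(h)&=f_i(sq)+(\ell_i+\tfrac14)h+\hat Mh^2,\\
\ell_i&=\big(f_i(sq)-f_i((s-\nu)q)\big)/\nu .
\end{aligned}
\end{equation}
They are one-dimensional versions of the approximations in \cite{guo} and in the moving balls method \cite{mba}. Algorithm~\ref{alg:cut} uses them to compute a cut.

\begin{algorithm}[htbp]
\caption{$\textsc{Cut}(q,s,\hat M,\delta)$}\label{alg:cut}
\textbf{Input:} $q\in\Ball_1(0)$, $s\in[0,1]$, $\hat M\ge1$, $\delta\in(0,1]$\\
\textbf{Output:} a vector $g$, or \textsc{Reject}. Any violation ends the call at once with \textsc{Reject}.
\begin{algorithmic}[1]
\State $\hat L\gets1/r+2\hat M$, $K\gets\lceil8(\hat M\delta)^{1/2}+\lambda\rceil$; sample $sq$
\While{$s<1-\theta$ and $\max_if_i(sq)<-\theta/2$}
\State \textbf{if} $K$ steps have been taken, \textbf{return} \textsc{Reject}
\State sample $(s-\nu)q$ and form \eqref{eq:model}
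\State $h\gets\max\{h'\in[0,1-s]:U_i(h')\le0\ \forall i\}$
\State $s\gets s+h$; sample $sq$
\EndWhile
\State \textbf{if} $s\ge1-\theta$, \textbf{return} $c$
\State $y\gets sq$; choose $i$ maximizing $f_i(y)$
\State $\nu'\gets\min\{-f_i(y)/\hat L,\ \theta/(4\sqrt d\hat M)\}$
\State \textbf{if} $\nu'=0$, \textbf{return} \textsc{Reject}
\State sample $y\pm\nu'e_j$ for $j\in\mathbb Z_1^d$
\State $g_\pm\gets\pm\sum_j\big(f_i(y\pm\nu'e_j)-f_i(y)\big)e_j/\nu'$
\State \textbf{return} $g_+$ if $\|g_+-g_-\|\le\theta/4$, otherwise \textsc{Reject}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cut}
On any problem in $\Class(M)$, Algorithm \ref{alg:cut} takes at most $16(\hat M\delta)^{1/2}+2d\lambda$ samples. Moreover:
\begin{itemize}
\item[1.] If it returns $g$, then $g\ne0$, and either $g^\top(x-q)\le0$ for all $x\in\Target$ or an $\varepsilon$-solution has been sampled. This holds even if $\hat M<M$.
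\item[2.] If $\hat M\ge M$ and the input satisfies $s^*(q)-4\delta\le s<s^*(q)$, then it does not reject. In particular, it causes no violation.
\end{itemize}
\end{theorem}
\textbf{Proof.}
The number of samples is at most $2K+1+2d$, which is within the stated bound because $2\lambda+3+2d\le2d\lambda$.

For point 1, suppose first that $c$ is returned in Line 8 and that $c^\top(x-q)>0$ for some $x\in\Target$. By \eqref{eq:target}, the feasible sample $sq$ satisfies
\[
c^\top(sq)\le c^\top q+\theta\le c^\top x^*+4\theta,
\]
so it is an $\varepsilon$-solution. Suppose next that $g=g_+$ is returned. By convexity, $g_-\le\nabla f_i(y)\le g_+$ componentwise, so $\|g-\nabla f_i(y)\|\le\theta/4$. We have $f_i(y)\ge-\theta/2$, and both $y$ and $\Target$ lie in $\Ball_1(0)$. Hence, for $x\in\Target$,
\begin{align*}
g^\top(x-y)&\le f_i(x)-f_i(y)+\theta/2\le0,\\
g^\top y&\ge f_i(y)-f_i(0)-\theta/4>0 .
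\end{align*}
The second line gives $g\neq0$, $s>0$ and $g^\top(q-y)=(1/s-1)g^\top y\ge0$. Together with the first line, this proves point 1.

For point 2, write $s^*=s^*(q)$. The initial point is strictly feasible by \eqref{eq:depth}. Whenever $sq$ is feasible, so is $(s-\nu)q$, since it lies on the segment $[0,sq]$ or in $\Ball_r(0)$. Assumption~\ref{ass:smooth} gives $0\le\nabla f_i(sq)^\top q-\ell_i\le M\nu/2\le1/4$. Thus, for $h>0$,
\begin{equation}\label{eq:sandwich}
0<U_i(h)-f_i((s+h)q)\le h/4+\hat Mh^2 .
\end{equation}
The left inequality shows that every step preserves strict feasibility. Inside the loop we therefore have $\eta:=s^*-s>0$. Let $h_0=\frac12\min\{\eta,(\eta/\hat M)^{1/2}\}$. By \eqref{eq:depth} and \eqref{eq:sandwich},
\[
U_i(h_0)\le-\eta/2+\eta/8+\eta/4<0,
\]
so the step is at least $h_0$.

While $\eta\ge1/\hat M$, each step reduces $\sqrt\eta$ by at least $\hat M^{-1/2}/4$. Since $\eta\le4\delta$ initially, there are at most $8(\hat M\delta)^{1/2}$ such steps. Every later step at least halves $\eta$. As $2\hat L/(\theta\hat M)\le2^\lambda$, we reach $\eta\le\theta/(2\hat L)$ within $K$ steps, unless the loop has already ended. At that point it does end. Indeed, if $s^*=1$, then $s\ge1-\theta$. If $s^*<1$, some $f_i$ vanishes at $s^*q$, and \eqref{eq:lip} gives $f_i(sq)\ge-\theta/2$.

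Finally, $\nu'>0$ by strict feasibility, the points $y\pm\nu'e_j$ are feasible by \eqref{eq:lip}, and $\|g_+-g_-\|\le\sqrt dM\nu'\le\theta/4$. \hfill$\blacksquare$

\begin{remark}
A guess that is too small need not cause a violation. It may instead spoil a gradient estimate without being noticed. The test in Line 14 excludes this by using convexity alone.
\end{remark}

\subsection{The proposed algorithm}
Theorem \ref{thm:cut} requires a starting value within $4\delta$ of $s^*(q)$. We obtain it with the usual egg-dropping search, denoted by $\textsc{Bracket}(a,\delta,b)$ for an integer $b\ge2$. The search maintains an interval containing $s^*(a)$, initially $[0,1]$. While the interval is longer than $\delta$, it is divided into $b$ equal parts. The points $sa$ are sampled at the division points $s$ in increasing order, stopping at the first violation. This identifies a part containing $s^*(a)$. After
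\[
R=\lceil\log(1/\delta)/\log b\rceil
\]
rounds, the search returns $\sigma$ with $\sigma\le s^*(a)\le\sigma+\delta$. It uses at most $bR$ samples and $R$ violations, and none if $\delta=1$.

By \eqref{eq:radial}, one search at an \emph{anchor} $a$ serves all points of $\Ball_{r\delta}(a)$. Algorithm \ref{alg:main} exploits this. Its input is a \emph{schedule} $(\hat M_k,\delta_k,b_k)_{k\ge0}$, with $\hat M_k\ge1$, integers $b_k\ge2$ and $1\ge\delta_0\ge\delta_1\ge\dots>0$. The index $k$ counts rejections. We set
\[
A_k=\Big\lceil2d\log\frac{8}{r\max\{\delta_k,\varepsilon\}}\Big\rceil .
\]

\begin{algorithm}[htbp]
\caption{Anchored Zeroth-Order Cutting Planes}\label{alg:main}
\textbf{Input:} $c$, $r$, $\varepsilon$ and a schedule\\
\textbf{Output:} the best point among $0$ and the feasible samples
\begin{algorithmic}[1]
\State $P\gets\Ball_1(0)$, $k\gets0$, $j\gets0$
\While{$j<A_k$}
\State $\zeta\gets r\delta_k/2$; $a\gets$ centroid of $P+\Ball_\zeta(0)$
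\State $\sigma\gets\textsc{Bracket}(a,\delta_k,b_k)$
\For{$\lceil2d\lambda\rceil$ iterations}
\State \textbf{if} $\vol(P\cap\Ball_{2\zeta}(a))=0$, leave the for-loop
\State $q\gets$ centroid of $P\cap\Ball_{2\zeta}(a)$
\State $g\gets\textsc{Cut}(q,\max\{0,\sigma-2\delta_k\},\hat M_k,\delta_k)$
\State \textbf{if} \textsc{Reject}, set $k\gets k+1$ and go to Line 2
\State $P\gets P\cap\{x:g^\top(x-q)\le0\}$
\EndFor
\State $j\gets j+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

The inner loop is the center-of-gravity method \cite{ny} restricted to a small ball. The outer loop reduces the volume of $P+\Ball_\zeta(0)$. This potential was used for contextual pricing in \cite{steiner}, and here it bounds the number of anchors independently of $\varepsilon$. Searching along rays from an interior point is standard for membership oracles \cite{lsv}. In contrast to those searches, Algorithm \ref{alg:main} covers the last part of each ray safely. It also keeps all its cuts when the guess changes.

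\section{Theoretical Complexity Analysis}
We first bound the cost of an arbitrary schedule. We then construct a schedule from the sample budget and show that it is optimal. The case of known smoothness is treated last.

\subsection{Correctness and cost of a schedule}
Let $R_k=\lceil\log(1/\delta_k)/\log b_k\rceil$ and
\[
S_k=\max\{1,\ (\hat M_k\delta_k)^{1/2},\ b_kR_k\}.
\]

\begin{theorem}\label{thm:schedule}
Consider a problem in $\Class(M)$ and suppose that $k^*=\min\{k:\hat M_k\ge M\}$ is finite. Then Algorithm~\ref{alg:main} has the following properties:
\begin{itemize}
\item[1.] it terminates and outputs an $\varepsilon$-solution;
\item[2.] it takes at most $Q\big(\max_{k\le k^*}S_k+\frac1d\sum_{k<k^*}S_k\big)$ samples;
\item[3.] it causes at most $k^*+(A_{k^*}+k^*)\max_{k\le k^*}R_k$ violations.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:schedule}. None of the bounds depends on the number $m$ of constraints.

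\subsection{Optimal number of violations for unknown smoothness}
An algorithm that does not know $M$ should still finish quickly when $M$ happens to be small. We express this requirement by a budget function.

\begin{definition}
A \emph{budget} with exponent $\tau\in(0,1]$ is a function $B:[1,\infty)\to[2,\infty)$ such that $B(M)/M^\tau$ is nondecreasing. For an integer $D\ge1$, define
\begin{equation}\label{eq:recursion}
M_0=1,\qquad M_{k+1}=2^{\lfloor k/D\rfloor}B(M_k)^2,
\end{equation}
and let $\kappa_D(M)=\min\{k:M_k\ge M\}$.
\end{definition}
Since $M_1\ge4$, induction shows that $(M_k)$ is nondecreasing. It then follows from \eqref{eq:recursion} that
\begin{equation}\label{eq:growth}
M_{k+D}\ge2M_k,\qquad M_k\ge2^{\lfloor k/D\rfloor}.
\end{equation}
In particular, $\kappa_D(M)$ is finite. The following is our main result.

\begin{theorem}\label{thm:main}
Let $B$ be a budget with exponent $\tau$.
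\begin{itemize}
\item[1.] Take $D=d$ and run Algorithm \ref{alg:main} with
\[
\hat M_k=M_{k+1},\quad\delta_k=2^{-\lfloor k/d\rfloor},\quad b_k=\lceil B(M_k)\rceil .
\]
For every $M\ge2$, it solves $\Class(M)$ with at most $12\tau^{-2}QB(M)$ samples and at most $6\tau^{-1}\log(8/r)\,\kappa_d(M)$ violations.
\item[2.] Suppose that $B(1)\ge Q$ and $2\le M\le1/(100d\varepsilon)$. Consider a deterministic algorithm that solves $\Class(M)$ and, for every $M'\in[2,M]$, takes at most $B(M')/Q$ samples on $\Class(M')$. Then some problem in $\Class(M)$ with a single constraint forces at least $\lfloor\kappa_d(M)/23\rfloor$ violations.
\item[3.] If the algorithm in point 2 is randomized, some such problem forces at least $\lfloor\kappa_1(M)/12\rfloor/24$ violations in expectation.
\end{itemize}
\end{theorem}

Solving the recursion for power budgets gives three regimes.

\begin{corollary}\label{cor:rates}
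For every $\alpha>0$ there is a constant $C$ with the following property. Let $\rho\ge CQ^2$, and consider algorithms that solve $\Class(M')$ with at most $\rho(M')^\alpha$ samples for all $M'\ge2$. For $\rho^C\le M\le1/(100d\varepsilon)$, put
\[
V(M)=\begin{cases}
d\log M,&\alpha<1/2,\\[2pt]
\min\Big\{\dfrac{\log M}{\log\rho},\sqrt{d\log M}\Big\},&\alpha=1/2,\\[8pt]
\log\dfrac{\log M}{\log\rho},&\alpha>1/2 .
\end{cases}
\]
One deterministic algorithm of this kind causes $O(V(M))$ violations on $\Class(M)$ for all these $M$ simultaneously. For each such $M$, every deterministic algorithm of this kind causes $\Omega(V(M))$ violations on some problem in $\Class(M)$. The lower bound also holds in expectation for randomized algorithms, with $d$ replaced by 1 when $\alpha=1/2$. The implied constants depend only on $\alpha$ and $r$.
\end{corollary}

When $\log M\ge d\log^2\rho$, the three orders are $d\log M$, $\sqrt{d\log M}$ and $\log\log M$. This is the case, for example, for all large $M$ if $\varepsilon=M^{-2}$ and $\rho$ is polynomial in $d$ and $\log(1/\varepsilon)$.

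\begin{example}
Let $d=2$ and $B(M)=2\sqrt M$. Then $\log M_k=2k+\lfloor(k-1)^2/4\rfloor$, so the guesses are $2^2,2^4,2^7,2^{10},2^{14},2^{18},\dots$ The factor by which the guess grows is doubled after every two rejections. The number of samples nevertheless remains $O(Q\sqrt M)$, because the safe part of each ray becomes shorter at the same rate.
\end{example}

Theorem \ref{thm:main} and Corollary \ref{cor:rates} are proved in Appendices \ref{app:main} and \ref{app:rates}. The outline below explains why one recursion appears in both bounds.

\vspace{0.2cm}
\noindent\textit{Sketch of the proof of Theorem \ref{thm:main}:}
A rejection of the guess $M_k$ proves that $M>M_k$. The algorithm is then entitled to about $B(M_k)$ samples per cut. After $k$ rejections it can also afford $O(k)$ violations at anchors, which pay for the resolution $\delta\approx2^{-k/d}$. By Theorem \ref{thm:cut}, the largest guess that it can now use is about $B(M_k)^2/\delta$. This is \eqref{eq:recursion}.

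For the lower bound, an adversary adds steep affine walls to the constraint, one at a time. In dimension $d$ there is room for $p$ walls at the scale $2^{-O(p/d)}$, up to a factor polynomial in $d$. If the current constraint has smoothness $M'$, the algorithm must cross the region of the remaining walls with at most $B(M')$ samples. Its samples therefore leave a gap of width about $2^{-O(p/d)}/B(M')$. A wall placed in this gap changes no earlier answer and causes one more violation. The new smoothness is about $2^{O(p/d)}B(M')^2$.

\subsection{Optimal number of violations for known smoothness}
The next theorem shows that the violations in the regime $\alpha<1/2$ remain even when $M$ is known.

\begin{theorem}\label{thm:known}
Suppose that $M\ge2$ is known. Let $N\ge1$ be the sample budget and put $\Lambda=\sqrt M/N$. If $\Lambda\le1/Q$, then $\Class(M)$ can be solved without violations. If $\Lambda\ge Q^2$ and $M\le1/(100d\varepsilon)$, the following statements hold:
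\begin{itemize}
\item[1.] for $N\ge Q^2$, a deterministic algorithm solves $\Class(M)$ with at most $N$ samples and at most
\[
54\,d\log(\Lambda/r)\,\frac{\log M}{\log N}
\]
violations;
\item[2.] every randomized algorithm that solves $\Class(M)$ with at most $N$ samples causes at least $(d-1)(\log\Lambda)/264$ violations in expectation on some problem with a single constraint. This remains true if every sample, feasible or not, returns the value and the gradient of the constraint.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:known}.

\begin{remark}
By Theorem \ref{thm:known}, the best safe algorithm that knows $M$ needs $\sqrt M$ samples, up to powers of $Q$. The case $\alpha=1/2$ of Corollary \ref{cor:rates} is thus the cost of keeping up with that algorithm without knowing $M$. Below this threshold, for fixed $r$ and $N\ge M^{\Omega(1)}$, the optimal number of violations is $\Theta(d)$ times the number of halvings of the budget.
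\end{remark}

\section{Conclusions}
We determined how many infeasible samples are needed to solve a smooth black-box convex problem when the smoothness constant is unknown. The answer is given by the recursion \eqref{eq:recursion}, and it changes sharply at the budget $\sqrt M$. At that budget, the optimal number of violations grows like $\sqrt{\log M}$, while enlarging the guess by a fixed factor takes on the order of $\log M$ corrections.

The results count samples only. They assume exact measurements and exact centroids, and we have not optimized the factor $Q$ or tested the algorithm numerically. The lower bounds of Theorem \ref{thm:main}, unlike that of Theorem \ref{thm:known}, use the fact that a violation returns no value. We leave open the dependence on $d$ for randomized algorithms at $\alpha=1/2$, and the exact trade-off for budgets smaller than every power of $M$.

\appendix
\subsection{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}
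Call one execution of the body of the while-loop a \emph{pass}. A pass is \emph{completed} if it increases $j$. Otherwise it is interrupted by a rejection. Every cut passes through an interior point of $P$, so $P$ is always a convex body and the centroids are well defined.

In each call to \textsc{Cut} we have $\|q-a\|\le r\delta_k$. By \eqref{eq:radial}, $\sigma-\delta_k\le s^*(q)\le\sigma+2\delta_k$. The starting value $s=\max\{0,\sigma-2\delta_k\}$ therefore satisfies $s^*(q)-4\delta_k\le s<s^*(q)$. By Theorem \ref{thm:cut}, no rejection occurs at $k=k^*$. Hence there is at most one interrupted pass for each $k<k^*$. Since $A_k$ is nondecreasing, there are at most $A_{k^*}\le3d\lambda$ completed passes.

A pass with index $k$ takes at most
\[
b_kR_k+3d\lambda\big(16(\hat M_k\delta_k)^{1/2}+2d\lambda\big)\le11(d\lambda)^2S_k
\]
samples, where we used $d\lambda\ge12$. It causes at most $R_k$ violations if it is completed, and at most $R_k+1$ otherwise. This proves termination and points 2 and 3.

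Suppose, for a contradiction, that no sample is an $\varepsilon$-solution. Then $\Target\subset P$ throughout, by point 1 of Theorem~\ref{thm:cut}. At the end of a completed pass, Lemma \ref{lem:grunbaum} gives
\begin{equation}\label{eq:localvolume}
\frac{\vol(P\cap\Ball_{2\zeta}(a))}{\vol\Ball_{2\zeta}(a)}<2^{-d\lambda}=(\theta r/4)^d .
\end{equation}
We claim that $a\notin P+\Ball_\zeta(0)$ at that moment. Otherwise, take $z\in P$ with $\|z-a\|\le\zeta$. Since $P$ is convex and has diameter at most 2, the set $z+(\zeta/2)(\Target-z)$ lies in $P\cap\Ball_{2\zeta}(a)$. It is a ball of radius $\zeta\theta r/2$, which contradicts \eqref{eq:localvolume}.

The new set $P+\Ball_\zeta(0)$ is thus contained in a halfspace whose boundary passes through $a$, the centroid of the old one. By Lemma \ref{lem:grunbaum}, each completed pass multiplies
\[
\Psi=\vol(P+\Ball_\zeta(0))/\vol\Ball_1(0)
\]
by less than $2^{-1/2}$. Interrupted passes and changes of $\zeta$ do not increase $\Psi$. Initially $\Psi\le2^d$, so at termination
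\[
\Psi<2^{d-A_k/2}\le\big(r\max\{\delta_k,\varepsilon\}/4\big)^d .
\]
However, $\Target\subset P$ implies $\Psi\ge(r\delta_k/2+r\varepsilon/4)^d$. This contradiction proves point 1. \hfill$\blacksquare$

\subsection{Statement and proof of Lemma \ref{lem:walls}}
All our lower bounds use one family of problems. Its affine pieces follow the nested construction of Nemirovski and Yudin \cite{ny}; see \cite{bgp} for distributional versions. Smoothing a maximum of such pieces locally is also a known device \cite{gn}. What we add is a separate offset and width for each piece, chosen according to the sample budget.

Let $c=e_d$. Fix integers $1\le n\le d-1$ and $J\ge1$, and set
\[
\Delta=\frac{8^{-J}}{12\sqrt d},\qquad w(N)=\frac{\Delta}{48(nJ)^2N}.
\]
We will use that
\begin{equation}\label{eq:accuracy}
2^{11(J-1)}\le M\le\frac1{100d\varepsilon}\quad\Longrightarrow\quad\varepsilon\le\Delta .
\end{equation}

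A \emph{wall} $\omega=(i,j)\in\mathbb Z_1^n\times\mathbb Z_1^J$ has coordinate $i$, level $j$, a sign $\xi_\omega\in\{-1,1\}$, an offset $\beta_\omega\in[0,\Delta]$ and a width $w_\omega>0$. Let $z_{i,j}=d^{-1/2}\sum_{l=1}^{j-1}\xi_{i,l}4^{-l}$, and define
\begin{align*}
\phi_\omega(x)&=\frac{2\cdot8^{-j}}{3\sqrt d}-2^{-j}\xi_\omega(x^{(i)}-z_{i,j})-x^{(d)}-\frac12,\\
E_\omega(x)&=\frac{2\cdot8^{-j}}{3\sqrt d}+2^{-j}|x^{(i)}-z_{i,j}|-x^{(d)}-\frac12,\\
v_\omega(x)&=(\phi_\omega(x)-\beta_\omega)/w_\omega .
\end{align*}
The function $E_{i,j}$ depends only on the signs $\xi_{i,l}$ with $l<j$, and $\phi_\omega\le E_\omega$. The \emph{blocking sign} of $\omega$ at $x$ is $-1$ if $x^{(i)}\ge z_{i,j}$, and $1$ otherwise. If $\xi_\omega$ has this value, then $\phi_\omega(x)=E_\omega(x)$.

For a set $W$ of walls, define
\begin{align*}
f_W(x)&=\|x\|^2-1+H\big((v_\omega(x))_{\omega\in W}\big),\\
H(v)&=\max\Big\{2\mu^\top v-\|\mu\|^2:\mu\ge0,\ \textstyle\sum_\omega\mu_\omega\le1\Big\},
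\end{align*}
with $H=0$ if $W$ is empty. We identify $f_W$ with the problem whose only constraint is $f_W\le0$.

\begin{lemma}\label{lem:walls}
The following properties hold.
\begin{itemize}
\item[1.] $E_{i,j+1}\le E_{i,j}-8\Delta$ for $j<J$.
\item[2.] Adding a wall $\omega$ to $W$ does not decrease $f_W(x)$. It makes $x$ infeasible if $v_\omega(x)>1$. It leaves $f_W(x)$ unchanged if $v_\omega(x)\le0$, or if $v_\omega(x)\le v_{\omega'}(x)-1$ for some $\omega'\in W$.
\item[3.] We have $f_\emptyset\in\Class(2)$. If $N\ge1$ and all widths in $W$ are at least $w(N)$, then $f_W\in\Class(2^{11(J-1)}Q^2N^2)$.
\item[4.] If $\varepsilon\le\Delta$, every $\varepsilon$-solution $x$ of $f_W$ satisfies $E_\omega(x)\ge7\Delta$ for all walls $\omega$.
\end{itemize}
\end{lemma}
\textbf{Proof.}
Since $|z_{i,j+1}-z_{i,j}|=4^{-j}/\sqrt d$, the triangle inequality gives
\[
E_{i,j+1}-E_{i,j}\le\Big(\frac1{12}+\frac12-\frac23\Big)\frac{8^{-j}}{\sqrt d}\le-8\Delta .
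\]
This is point 1.

The first two claims of point 2 follow by taking $\mu_\omega=0$ and $\mu_\omega=1$, respectively. If $v_\omega\le0$, setting $\mu_\omega$ to zero does not decrease $2\mu^\top v-\|\mu\|^2$. If $v_\omega\le v_{\omega'}-1$, move the weight $\mu_\omega$ to $\omega'$. This increases $2\mu^\top v$ by at least $2\mu_\omega$, and it increases $\|\mu\|^2$ by $2\mu_\omega\mu_{\omega'}\le2\mu_\omega$. In both cases some maximizer has $\mu_\omega=0$, which proves the last claim.

For point 3, $H\ge0$ implies $\Omega\subset\Ball_1(0)$. On $\Ball_{1/4}(0)$ we have $\phi_{i,j}\le E_{i,1}\le\frac1{12}+\frac18+\frac14-\frac12<0$, so $f_W(x)=\|x\|^2-1$ there. Hence Assumption \ref{ass:start} holds. The function $H$ is convex. Its gradient is twice the projection onto $\{\mu\ge0,\sum_\omega\mu_\omega\le1\}$, and so it is 2-Lipschitz. Since $\|\nabla\phi_\omega\|^2\le5/4$, the function $f_W$ is convex with smoothness constant at most
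\begin{align*}
2+\frac52\sum_{\omega\in W}w_\omega^{-2}
&\le2+\frac52\,48^2\,12^2\,(nJ)^5d\,64^JN^2\\
&\le10^8d^6\,2^{11(J-1)}N^2 .
\end{align*}
The last step uses $nJ\le d\,2^{J-1}$. Point 3 now follows from $Q^2\ge10^8d^6$.

For point 4, let $\bar x^{(i)}=z_{i,J+1}$ for $i\le n$, let $\bar x^{(d)}=-1/2$, and set the other coordinates to zero. Then $\|\bar x\|^2\le1/9+1/4$. Moreover, $\xi_{i,j}(z_{i,J+1}-z_{i,j})\ge\frac23 4^{-j}/\sqrt d$, so $\phi_\omega(\bar x)\le0$ for every $\omega$. Thus $\bar x$ is feasible. An $\varepsilon$-solution therefore has $x^{(d)}\le-1/2+\Delta$, which gives $E_\omega(x)\ge8\Delta-\Delta$. \hfill$\blacksquare$

\subsection{Statement and proof of Lemma \ref{lem:random}}
In what follows, the \emph{points} of a run are its samples followed by its output. Let $f$ be the problem containing all $nJ$ walls. For $\omega=(i,j)$, let $f^\omega$ be obtained from $f$ by deleting the walls $(i,l)$ with $l\ge j$.

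\begin{lemma}\label{lem:random}
Let $\varepsilon\le\Delta$, and let $w_\omega=w(N_\omega)$ for given numbers $N_\omega\ge1$. Suppose that, for all signs and offsets, a randomized algorithm outputs an $\varepsilon$-solution of $f$ with probability at least $2/3$ and takes at most $N_\omega$ samples on each $f^\omega$. Then, for some signs and offsets, it causes at least $nJ/24$ violations on $f$ in expectation. If all widths are equal, this remains true when every sample returns the value and the gradient.
\end{lemma}
\textbf{Proof.}
Put $p=nJ$. Draw all signs and offsets independently and uniformly, and write $\bar E_\omega=E_\omega-\beta_\omega$.

We define an auxiliary run in which walls are gradually \emph{exposed}. The other walls are \emph{hidden}, and initially all walls are hidden. When the algorithm produces a point $x$, we repeat the following operation. Choose a hidden wall $\omega$ with the largest $\bar E_\omega(x)$, breaking ties by index. If there is none, or if $\bar E_\omega(x)\le0$, stop. Otherwise expose $\omega$, and stop if its sign is blocking at $x$. If $x$ is a sample, it is then answered according to $f_W$, where $W$ is the set of exposed walls. The algorithm is extended arbitrarily to inconsistent answers.

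By point 1 of Lemma \ref{lem:walls}, the chosen wall is always the first hidden level of its coordinate. Hence the chosen wall and its blocking sign are determined by the offsets, the randomness of the algorithm and the signs exposed earlier. Each exposure is therefore blocking with conditional probability $1/2$. Appending independent coins if necessary, we obtain $p$ independent fair coins, where heads means blocking.

Call a point $x$ \emph{close} if some wall $\omega$ that is hidden when $x$ is produced satisfies
\begin{equation}\label{eq:close}
|\bar E_\omega(x)|\le w_\omega\quad\text{or}\quad|\bar E_\omega(x)-\bar E_{\omega'}(x)|\le w_\omega
\end{equation}
for some $\omega'\ne\omega$. We claim that, at a sample that is not close, the auxiliary answer equals the answer of $f_{W'}$ for every $W'\supset W$. There are two cases, and both use point 2 of Lemma \ref{lem:walls}.
\begin{itemize}
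\item No blocking wall is exposed at $x$. Then all walls that remain hidden have $v_\omega<0$ near $x$. So $f_{W'}=f_W$ near $x$.
\item A blocking wall $\omega$ is exposed at $x$. Then $v_\omega(x)>1$, so $x$ is infeasible for every $f_{W'}$. If the widths are equal, every remaining hidden wall $\omega'$ also satisfies $v_{\omega'}<v_\omega-1$ near $x$. In that case $f_{W'}=f_W$ near $x$, so values and gradients agree as well.
\end{itemize}

Suppose that the first close point satisfies \eqref{eq:close} for the hidden wall $\omega$. All walls exposed earlier belong to $f^\omega$. By the claim, this point is therefore one of the at most $N_\omega+1$ points of the run on $f^\omega$. That run does not depend on $\beta_\omega$. Conditionally on everything except $\beta_\omega$, each of the $p$ conditions in \eqref{eq:close} holds at a given point with probability at most $2w_\omega/\Delta$. The probability that a close point occurs is thus at most
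\[
\sum_\omega(N_\omega+1)\,p\,\frac{2w_\omega}{\Delta}\le\frac1{12}.
\]

With probability at least $\frac23-\frac1{12}-\frac12=\frac1{12}$, three events hold together: the run on $f$ outputs an $\varepsilon$-solution, no point is close, and at least $p/2$ coins show heads. In this case the auxiliary run equals the run on $f$. Its output is feasible, so no blocking wall is exposed there. By point 4 of Lemma \ref{lem:walls}, every $\bar E_\omega$ is positive at the output, so all $p$ walls end up exposed. Each head then belongs to a different violation. The expected number of violations is at least $p/24$, and the same holds for some fixed signs and offsets. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textit{Point 1.}
We apply Theorem \ref{thm:schedule}. Here $k^*=\kappa_d(M)-1$, and $M_k<M$ for $k\le k^*$. By \eqref{eq:growth}, $1/\delta_k\le M_k$. Also $b_k\ge B(M_k)\ge2M_k^\tau$ and $(\hat M_k\delta_k)^{1/2}=B(M_k)$. Hence
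\[
R_k\le2/\tau,\qquad S_k\le4B(M_k)/\tau .
\]
By \eqref{eq:growth} and the definition of a budget, $B(M_{k^*-l})\le2^{-\tau\lfloor l/d\rfloor}B(M)$ for $0\le l\le k^*$. Therefore
\[
\sum_{k\le k^*}B(M_k)\le\frac{dB(M)}{1-2^{-\tau}}\le\frac{2dB(M)}\tau ,
\]
and the number of samples is at most $12\tau^{-2}QB(M)$.

If $k^*<d$, then $R_k=0$ for all $k\le k^*$, and there are at most $k^*$ violations. If $k^*\ge d$, then $A_{k^*}\le k^*(2\log(8/r)+3)$. Since $\log(8/r)\ge5$, the number of violations is then at most
\[
k^*+\frac2\tau k^*\big(2\log(8/r)+4\big)\le\frac6\tau k^*\log(8/r).
\]

\textit{Point 2.}
Let $p=\lfloor\kappa_d(M)/23\rfloor$. We may assume $p\ge1$. Choose $n=d-1$, $J=\lceil p/n\rceil$ and $k_0=11d(J-1)+1$. Since $J-1\le(p-1)/n$ and $d\le2n$, we have $k_0+p<23p\le\kappa_d(M)$. With $D=d$, put $u_k=M_{k_0+k}$ and $N_k=B(u_k)/Q\ge1$. Then
\begin{equation}\label{eq:chain}
2\le u_0\le\dots\le u_p<M,\quad u_{k+1}\ge2^{11(J-1)}Q^2N_k^2 .
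\end{equation}
In particular, \eqref{eq:accuracy} gives $\varepsilon\le\Delta$.

We construct sets $W_0\subset\dots\subset W_p$ with $|W_k|=k$, adding the walls of each coordinate in increasing order of level. Let $G_k$ be the maximum of $E_\omega$ over the walls $\omega$ that are the first unused level of their coordinate, with $G_k=-\infty$ if none is left. This function depends only on signs that have already been chosen. We maintain three properties for some integer $t_k$:
\begin{itemize}
\item[(a)] $f_{W_k}\in\Class(u_k)$ and, if $k\ge1$, all widths in $W_k$ are at least $w(N_{k-1})$;
\item[(b)] the first $t_k$ points of the run on $f_{W_k}$ are samples, and at least $k$ of them are violations;
\item[(c)] every feasible sample among them has $G_k\le k\Delta/p$.
\end{itemize}
They hold for $W_0=\emptyset$ and $t_0=0$.

Suppose that they hold for some $k<p$. The run on $f_{W_k}$ has at most $\lfloor N_k\rfloor+1$ points. Divide $(k\Delta/p,(k+1)\Delta/p]$ into $\lfloor N_k\rfloor+2$ equal half-open intervals. One of them, say $(\beta,\beta+\bar w]$, contains no value of $G_k$ at a point of the run. Its length satisfies
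\[
\bar w\ge\Delta/(3pN_k)\ge w(N_k).
\]
The output is feasible and has $G_k\ge7\Delta$, by point 4 of Lemma~\ref{lem:walls}. So there is a first feasible point $x_t$ of the run with $G_k(x_t)>\beta$. By (c) we have $t>t_k$, and by the choice of the interval we have $G_k(x_t)>\beta+\bar w$.

Let $\omega$ attain the maximum in $G_k(x_t)$. Give it the blocking sign at $x_t$, the offset $\beta$ and the width $\bar w$. Set $W_{k+1}=W_k\cup\{\omega\}$ and $t_{k+1}=t$. Property (a) follows from point 3 of Lemma \ref{lem:walls} and \eqref{eq:chain}, because $N_k$ is nondecreasing.

At every feasible sample before $x_t$ we have $v_\omega\le(G_k-\beta)/\bar w\le0$. By point 2 of Lemma \ref{lem:walls}, these samples keep their values, and earlier violations remain violations. The algorithm is deterministic, so the run on $f_{W_{k+1}}$ has the same first $t$ points. Since $v_\omega(x_t)>1$, the point $x_t$ is now infeasible. It cannot be the output, because $f_{W_{k+1}}\in\Class(M)$. It is therefore an additional violation, which proves (b). Finally, $G_{k+1}\le G_k$ by point 1 of Lemma \ref{lem:walls}, and $\beta\le(k+1)\Delta/p$. This proves (c).

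The problem $f_{W_p}\in\Class(M)$ forces at least $p$ violations.

\textit{Point 3.}
Now take $D=1$, $n=1$ and $p=J=\lfloor\kappa_1(M)/12\rfloor$. Again we may assume $p\ge1$. Let $k_0=11(J-1)+1$, so that $k_0+p<\kappa_1(M)$. Define $u_k$ and $N_k$ as above. Then \eqref{eq:chain} and $\varepsilon\le\Delta$ still hold.

Give the wall $(1,j)$ the width $w(N_{j-1})$. By point 3 of Lemma \ref{lem:walls}, the problem with the first $j$ walls lies in $\Class(u_j)$ for all signs and offsets. Hence $f\in\Class(M)$, and the algorithm takes at most $N_{j-1}$ samples on $f^{(1,j)}$. Lemma \ref{lem:random} gives at least $J/24$ expected violations. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:rates}}\label{app:rates}
For $\rho'\ge2$, the function $B(M)=\rho'M^\alpha$ is a budget with exponent $\tau=\min\{\alpha,1\}$. The numbers $y_k=\log M_k$ satisfy $y_0=0$ and
\[
y_{k+1}=2\alpha y_k+2\log\rho'+\lfloor k/D\rfloor .
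\]
If $\alpha<1/2$, then \eqref{eq:growth} and induction give
\[
\lfloor k/D\rfloor\le y_k\le\frac{2\log\rho'+k/D}{1-2\alpha}.
\]
If $\alpha=1/2$, summation gives $y_k=\Theta(k\log\rho'+k^2/D)$. If $\alpha>1/2$, then for $k\ge1$,
\begin{align*}
y_k&=\sum_{l=0}^{k-1}(2\alpha)^{k-1-l}\big(2\log\rho'+\lfloor l/D\rfloor\big)\\
&=\Theta\big((2\alpha)^k\log\rho'\big).
\end{align*}
Let $\sqrt\rho\le\rho'\le\rho^2$ and $M\ge\rho^C$, with $C$ large enough in terms of $\alpha$. In each case $\kappa_D(M)$ is at least 23, and it has the order of $V(M)$ with $D$ in place of $d$.

For the upper bound, apply point 1 of Theorem \ref{thm:main} with $\rho'=\sqrt\rho$. The budget is respected because $12\tau^{-2}Q\le\sqrt\rho$ for large $C$. For the lower bounds, apply points 2 and 3 with $\rho'=Q\rho$. This covers everything except randomized algorithms with $\alpha<1/2$. For these, apply point 2 of Theorem \ref{thm:known} with $N=\rho M^\alpha$. For large $C$ we have $\Lambda\ge M^{(1-2\alpha)/4}\ge Q^2$, which gives $\Omega(d\log M)$ expected violations. \hfill$\blacksquare$

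\subsection{Proof of Theorem \ref{thm:known}}\label{app:known}
For the upper bounds we take $\hat M_0=M$, so that $k^*=0$ in Theorem \ref{thm:schedule}. If $\Lambda\le1/Q$, choose $\delta_0=1$. There are then no violations and at most $Q\sqrt M\le N$ samples.

For point 1, choose $\delta_0=(Q\Lambda)^{-2}$ and $b_0=\lfloor N^{1/4}\rfloor\ge N^{1/8}$. Then $(M\delta_0)^{1/2}=N/Q$ and $1/\delta_0\le\min\{M,\Lambda^3\}$. We have $R_0\le\lceil\log M\rceil\le\lambda\le N^{1/4}$, and so $b_0R_0\le\sqrt N\le N/Q$. Thus $S_0=N/Q$ and the budget is respected. Since $M\ge N$ and $r\le1/4$,
\[
R_0\le\frac{9\log M}{\log N},\qquad A_0\le6d\log(\Lambda/r).
\]
The number of violations is at most $A_0R_0$, as claimed.

For point 2, take $n=d-1$ and $J=1+\lfloor(\log\Lambda)/11\rfloor$, and give every wall the width $w(N)$. Then
\[
2^{11(J-1)}Q^2N^2\le\Lambda^2N^2=M .
\]
By point 3 of Lemma \ref{lem:walls}, all problems $f_W$ lie in $\Class(M)$, and \eqref{eq:accuracy} gives $\varepsilon\le\Delta$. Lemma \ref{lem:random} applies with $N_\omega=N$ and equal widths. It yields at least $nJ/24\ge(d-1)(\log\Lambda)/264$ expected violations. \hfill$\blacksquare$

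\begin{thebibliography}{99}
\bibitem{marco} A. Marco, D. Baumann, M. Khadiv, P. Hennig, L. Righetti, and S. Trimpe, ``Robot learning with crash constraints,'' \emph{IEEE Robotics and Automation Letters}, vol. 6, no. 2, 2021.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{protasov} V. Yu. Protasov, ``Algorithms for approximate calculation of the minimum of a convex function from its values,'' \emph{Mathematical Notes}, vol. 59, 1996.
\bibitem{lsv} Y. T. Lee, A. Sidford, and S. S. Vempala, ``Efficient convex optimization with membership oracles,'' in \emph{Conference on Learning Theory}, 2018.
\bibitem{kerger} P. Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
\bibitem{vempala} S. S. Vempala, ``A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model,'' arXiv:2609.30215, 2026.
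\bibitem{kl} R. Kleinberg and T. Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2003.
\bibitem{eggs} E. Debenedetti, N. Carlini, and F. Tram\`er, ``Evading black-box classifiers without breaking eggs,'' arXiv:2306.02895, 2023.
\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause, ``Safe exploration for optimization with Gaussian processes,'' in \emph{International Conference on Machine Learning}, 2015.
\bibitem{logbarrier} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, ``Log barriers for safe black-box optimization with application to safe reinforcement learning,'' arXiv:2207.10415, 2022.
\bibitem{primaldual} I. Usmanova and K. Y. Levy, ``Safe primal-dual optimization with a single smooth constraint,'' arXiv:2505.09349, 2025.
\bibitem{guo} B. Guo, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate, ``Safe zeroth-order convex optimization using quadratic local approximations,'' arXiv:2211.02645, 2022.
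\bibitem{guolp} B. Guo, Y. Wang, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate, ``Safe zeroth-order optimization using linear programs,'' arXiv:2304.01797, 2023.
\bibitem{fiedler} C. Fiedler, J. Menn, L. Kreisk\"other, and S. Trimpe, ``On safety in safe Bayesian optimization,'' \emph{Transactions on Machine Learning Research}, 2024.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific Journal of Mathematics}, vol. 10, no. 4, 1960.
\bibitem{mba} A. Auslender, R. Shefi, and M. Teboulle, ``A moving balls approximation method for a class of smooth constrained minimization problems,'' \emph{SIAM Journal on Optimization}, vol. 20, no. 6, 2010.
\bibitem{steiner} A. Liu, R. Paes Leme, and J. Schneider, ``Optimal contextual pricing and extensions,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2021.
\bibitem{bgp} G. Braun, C. Guzm\'an, and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Transactions on Information Theory}, vol. 63, no. 7, 2017.
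\bibitem{gn} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{Journal of Complexity}, vol. 31, no. 1, 2015.
\end{thebibliography}
\end{document}
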